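\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Causal Rate Distortion Function: A Short Proof of the Formula for an Optimal Kernel with Identical Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The exponential formula of Stavrou and Charalambous for the optimal kernel of the causal rate distortion function (RDF) is proved under their hypothesis of a stationary source and a minimizer with identical factors. The alphabets are Polish, and the single-letter distortion is continuous in the reconstruction and has an integrable bound. The proof compares the minimizer with two explicit kernels, and needs neither differentials nor a backward recursion. The infimum is attained when the reconstruction alphabet is compact. An example shows that joint stationarity of source and reconstruction is not enough for the formula.
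\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{CAUSAL RATE DISTORTION FUNCTION}{A SHORT PROOF OF THE KERNEL FORMULA}

\section{Introduction}\label{introduction}
In classical rate distortion theory, the best reconstruction kernel is an exponential tilt of its own output distribution \cite{blahut,csiszar74}. Such a kernel may read the whole source block before it produces a symbol. A filter cannot do so, and restricting the optimization to kernels that ignore the future leads to the causal RDF, which goes back to Gorbunov and Pinsker \cite{gp}. The main theorem of Stavrou and Charalambous \cite[Theorem 4.2]{sc} states that, under a stationarity assumption, the tilt survives this restriction one symbol at a time:
\begin{equation}\label{intro}
q_i^*(dy_i;y^{i-1},x^i)\ \propto\ e^{s\rho_i(x^i,y^i)}\,\nu_i^*(dy_i;y^{i-1}).
\end{equation}
Here $\rho_i$ is the distortion at time $i$, $s\le0$ is a Lagrange multiplier, and $\nu_i^*$ is the law of the $i$th output given the earlier ones. The stationarity assumption is spelled out in \cite{sck,sccl}: all factors $q_i^*$ are identical.

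The proof is omitted in \cite{sc}. The journal version \cite{csa} uses the G\^ateaux differential of mutual information and a second family of multipliers. Without stationarity, the exponent contains an extra term given by a backward recursion \cite{sck,sccl}. For finite alphabets, Steiner, Stewart and Mat\v{e}jka \cite{ssm} and Tanaka, Sandberg and Skoglund \cite{tss} derive such recursions by treating the output distribution as a free variable, as in Blahut \cite{blahut}, and solving the resulting control problem. These are the simplest earlier arguments known to us. To reach (\ref{intro}) from them, one must still show that the extra term drops out.

The proof below never introduces that term. Replacing the last factor of the minimizer by its tilt gives (\ref{intro}) at the last time. Mixing the minimizer with the product of its marginals shows that the two laws have the same null sets. Fubini's theorem and a shift then give (\ref{intro}) at the other times. Both comparisons are classical: the first is Blahut's, and the second is the usual argument that an entropy minimizer has maximal support (compare \cite{csiszar75}). That the last factor should determine the others is suggested in \cite[Section V]{sck}. However, equality of the $q_i^*$ does not by itself make the $\nu_i^*$ equal, and the second comparison supplies this step.

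The following results are proved, for distortions that are continuous in the reconstruction and have an integrable bound.
\begin{enumerate}
\item[1)] A minimizer exists for compact reconstruction alphabets, at every feasible distortion level (Theorem~\ref{exist}). For two or more symbols from a common alphabet, the closedness hypothesis of \cite{sc} already forces compactness (Remark~\ref{closed}).
\item[2)] The kernel formula, the rate formula and the distortion equality of \cite{sc} hold under the stationarity assumption above. More generally, for a stationary minimizer and a distortion with memory $k$, formula (\ref{intro}) holds from time $k$ on (Theorem~\ref{main}).
\item[3)] Formula (\ref{intro}) can fail before time $k$ (Example~\ref{counter}). Thus \cite[Theorem 4.2]{sc} is false if it is read without the stationarity assumption, or with joint stationarity alone. The known recursive formula, which then replaces it, is also given a short proof (Theorem~\ref{general}).
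\end{enumerate}

Section~\ref{formulation} fixes the setting and Section~\ref{existence} treats existence. Section~\ref{necessary} contains the main proof and the example. Section~\ref{realization} notes how the kernel can be implemented causally.

\section{Problem Formulation}\label{formulation}
Let $\cX_i,\cY_i$, $0\le i\le n$, be Polish spaces. Write $x^i=(x_0,\ldots,x_i)\in\cX_{0,i}$ and $y^i\in\cY_{0,i}$. As in \cite{sc}, nothing precedes time $0$. Measures are countably additive, except in Remark~\ref{closed}. The source has law $\mu=\otimes_{i=0}^n p_i(dx_i;x^{i-1})$, and any law $\nu$ on $\cY_{0,n}$ is likewise written $\otimes_{i=0}^n\nu_i(dy_i;y^{i-1})$.

\begin{definition}
A causal kernel is a sequence $q=(q_0,\ldots,q_n)$ of stochastic kernels $q_i(dy_i;y^{i-1},x^i)$, called its factors. It induces the joint law
\[
P_q=\otimes_{i=0}^n\big(p_i(dx_i;x^{i-1})\otimes q_i(dy_i;y^{i-1},x^i)\big),
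\]
with expectation $\E_q$ and marginals $\mu$ and $\nu^q$. Laws of this form are called causal.
\end{definition}

The following linear test is standard in causal optimal transport \cite{bblz}.

\begin{lemma}\label{linear}
A law $P$ with first marginal $\mu$ is causal if and only if
\begin{equation}\label{test}
\int h(y^i)\big(f(x^n)-\E_\mu[f\mid x^i]\big)\,dP=0
\end{equation}
for all $i$, all bounded continuous $h$ and all bounded measurable $f$. In particular, the causal laws form a convex set.
\end{lemma}

\begin{proof}
Condition (\ref{test}) says that $\E[h(Y^i)\mid X^n]=\E[h(Y^i)\mid X^i]$, that is, $Y^i\leftrightarrow X^i\leftrightarrow X^n$ is a Markov chain. This holds under $P_q$, where the law of $Y^i$ given $X^n$ is $q_0\otimes\cdots\otimes q_i$. Conversely, disintegrate $P$ in the order $x_0,y_0,x_1,y_1,\ldots$. By the Markov chain, the law of $X_{i+1}$ given $(X^i,Y^i)$ is $p_{i+1}$, so $P$ is causal.
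\end{proof}

\subsection{Causal Rate Distortion Function}
The distortion is
\[
d_{0,n}(x^n,y^n)=\sum_{i=0}^n\rho_i(x^i,y^i),
\]
where each $\rho_i$ is measurable with values in $[0,\infty)$. Throughout, as in \cite[Section 3]{sc}, $d_{0,n}$ belongs to $L_1(\mu,BC(\cY_{0,n}))$, the space of Bochner integrable maps from $\cX_{0,n}$ to the bounded continuous functions on $\cY_{0,n}$. In particular, $M(x^n)=\sup_{y^n}d_{0,n}(x^n,y^n)$ is $\mu$-integrable. With $\KL$ denoting relative entropy, put
\[
\ell(q)=\E_q\,d_{0,n}<\infty,\qquad \MI(q)=\KL(P_q\|\mu\times\nu^q).
\]
Both are also regarded as functions of the law $P_q$.

\begin{definition}
The causal RDF is
\begin{equation}\label{rdf}
R^c_{0,n}(D)=\inf\{\MI(q):\ q\mbox{ causal},\ \ell(q)\le D\},\qquad\inf\emptyset=\infty.
\end{equation}
\end{definition}

\subsection{Relative Entropy}
We use the following textbook facts on Polish spaces \cite[Section 1.4 and Theorem C.3.1]{de}. Relative entropy is nonnegative, and vanishes only for equal arguments. It is jointly convex and jointly weakly lower semicontinuous. It obeys the chain rule
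\[
\KL(\alpha\otimes K\|\beta\otimes K')=\KL(\alpha\|\beta)+\int\KL(K\|K')\,d\alpha
\]
for probability measures $\alpha,\beta$ and stochastic kernels $K,K'$. Since $\mu\times\nu^q$ is an affine and weakly continuous function of $P_q$, the functional $\MI$ is convex and lower semicontinuous in $P_q$.

\begin{lemma}
For every causal $q$ and every law $\nu$ on $\cY_{0,n}$,
\begin{equation}\label{free}
\MI(q)\le\sum_{i=0}^n\E_q\,\KL(q_i\|\nu_i),\qquad\mbox{with equality if }\nu=\nu^q.
\end{equation}
For probability measures $\alpha,\beta$, a measurable $c$ with values in $[0,\infty)$, and $Z=\int e^{-c}d\beta$,
\begin{equation}\label{gibbs}
\KL(\alpha\|\beta)+\int c\,d\alpha=-\log Z+\KL(\alpha\|e^{-c}\beta/Z).
\end{equation}
\end{lemma}

\begin{proof}
Expand $\KL(P_q\|\mu\times\nu)$ by the chain rule. The order $x_0,y_0,x_1,y_1,\ldots$ gives the sum in (\ref{free}), and the order $y^n,x^n$ gives $\KL(\nu^q\|\nu)+\MI(q)$.

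The measure $\beta'=e^{-c}\beta/Z$ is equivalent to $\beta$, so both sides of (\ref{gibbs}) are infinite unless $\alpha\ll\beta$. If $\alpha\ll\beta$, integrate $\log\frac{d\alpha}{d\beta}+c=-\log Z+\log\frac{d\alpha}{d\beta'}$ against $\alpha$. Both logarithms of densities have $\alpha$-integrable negative parts.
\end{proof}

\section{Existence of an Optimal Causal Kernel}\label{existence}
Because the source marginal is fixed, ordinary weak convergence of joint laws suffices. This device is familiar from the study of causal couplings \cite{bl}.

\begin{theorem}\label{exist}
If $\cY_{0,n}$ is compact and some causal $q$ has $\ell(q)\le D$, then the infimum in $(\ref{rdf})$ is attained.
\end{theorem}

\begin{proof}
The set $\Pi$ of joint laws with first marginal $\mu$ is tight and closed, hence weakly compact by Prokhorov's theorem. For $\phi\in L_1(\mu,BC(\cY_{0,n}))$, the map $P\mapsto\int\phi\,dP$ is continuous on $\Pi$. Indeed, this holds for finite sums $\sum_jf_j(x^n)h_j(y^n)$ with $f_j,h_j$ bounded and continuous, such sums are dense, and $|\int\phi\,dP|\le\|\phi\|_{L_1}$ for all $P\in\Pi$. Hence (\ref{test}) and $\ell\le D$ define a nonempty compact subset of $\Pi$, on which the lower semicontinuous function $\MI$ attains its minimum.
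\end{proof}

The next remark only compares hypotheses, and is not used in any proof.

\begin{remark}\label{closed}\rm
In \cite{sc}, kernels may be regular and finitely additive, and the set of causal kernels is assumed weak$^*$-closed in the dual of $L_1(\mu,BC(\cY_{0,n}))$. We read the causal factorization there as an equality of set functions for $\mu$-almost every $x^n$. If $n\ge1$ and all $\cY_i$ equal $\cY$, as in the stationary setting, this assumption forces $\cY$ to be compact. The reason is that finitely additive measures need not disintegrate \cite{dubins}.

Suppose that $z_1,z_2,\ldots\in\cY$ are distinct and have no cluster point. Taking limits along a free ultrafilter, set
\[
\Lambda(F)=\lim_l\lim_j\,1_F(z_j,z_l,z_1,\ldots,z_1).
\]
This finitely additive probability takes only the values $0$ and $1$, and is regular because it lives on a closed discrete set. As a kernel constant in $x^n$, it lies in the weak$^*$-closure of the constant Dirac kernels, which are causal. Closedness would therefore give, at some $x^n$, a factorization $q_0\otimes q_1$ of its $(y_0,y_1)$-marginal. Identify $(z_j,z_l)$ with $(j,l)$, and let $a(j)$ be a median of the restriction of $q_1(\cdot\,;z_j)$ to the finite set $\{l:l<j\}$. Since $\Lambda\{l<j\}=1$, the sets $\{l\le a(j)\}$ and $\{l\ge a(j)\}$ have mass at least $1/2$, hence mass $1$. So $\Lambda\{l=a(j)\}=1$. But $\lim_j1\{a(j)=l\}=1$ for at most one $l$, so this mass is $0$, a contradiction.

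On a compact space, regular finitely additive probabilities are countably additive \cite[III.5.13]{ds}, and Lemma~\ref{linear} then provides countably additive factors. Thus, for a countably additive source, the only stationary case of \cite{sc} left out here is that of finitely additive kernels on a noncompact alphabet with $n=0$, where there is no causality constraint.
\end{remark}

\section{Necessary Conditions of Optimality}\label{necessary}
For $s\le0$ put $L(q)=\MI(q)-s\ell(q)\ge0$. Its infimum over causal kernels is finite, since $\MI$ vanishes on constant kernels. Call $s$ a \emph{multiplier for $D$} if
\begin{equation}\label{dual}
R^c_{0,n}(D)=sD+\inf_{q\ \mathrm{causal}}L(q).
\end{equation}
The theorem of \cite{sc} starts from this relation. It is available at every level above $D_{\min}=\inf_q\ell(q)$.

\begin{lemma}
Every $D>D_{\min}$ has a multiplier.
\end{lemma}

\begin{proof}
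Take $q$ with $\ell(q)<D$, and round each $Y_i$ to the nearest of the first $N$ points of a dense sequence. The Markov chains in Lemma~\ref{linear} are preserved, the information is at most $(n+1)\log N$, and the distortion tends to $\ell(q)$ by dominated convergence. So the convex nonincreasing function $R^c_{0,n}$ is finite on $(D_{\min},\infty)$, and has a supporting line of slope $s\le0$ at $D$. For every causal $q$,
\[
\MI(q)\ge R^c_{0,n}(\ell(q))\ge R^c_{0,n}(D)+s(\ell(q)-D).
\]
This gives ``$\le$'' in (\ref{dual}). Restricting the infimum to $\ell(q)\le D$ gives ``$\ge$''.
\end{proof}

\subsection{The Stationary Solution}
For a minimizer $q^*$ of $L$, let $P^*$, $\E^*$ and $\nu^*$ be its joint law, expectation and output law. Define
\[
Z_i(x^i,y^{i-1})=\int_{\cY_i}e^{s\rho_i(x^i,y^i)}\nu_i^*(dy_i;y^{i-1}),\qquad
t_i=\frac{e^{s\rho_i}\,\nu_i^*}{Z_i}.
\]

\begin{assumption}[Stationarity with memory $k$]\label{stat}
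The alphabets do not depend on time, and $(X_i,Y_i)_{i=0}^n$ is stationary under $P^*$. For some $0\le k\le n$, with $A_i=(X_{i-k},\ldots,X_i)$ and $B_i=(Y_{i-k},\ldots,Y_{i-1})$, there are a measurable function $\rho$ and a stochastic kernel $\kappa$ such that
\[
\rho_i=\rho(A_i,B_i,Y_i),\qquad q_i^*=\kappa(\cdot\,;A_i,B_i),\qquad k\le i\le n.
\]
\end{assumption}

The hypothesis of \cite{sc} is the case $k=0$. Indeed, $q_0^*$ and $\rho_0$ see only time $0$, so if all factors and all distortion terms are shifts of these, then $q_i^*=\kappa(\cdot\,;x_i)$ and $\rho_i=\rho(x_i,y_i)$. A stationary source then makes the pair stationary. Two other readings of stationarity are covered by Corollary~\ref{other}.

\begin{theorem}\label{main}
Let $s\le0$ be a multiplier for $D$.
\begin{enumerate}
\item[1)] If $\cY_{0,n}$ is compact, then $(\ref{rdf})$ has a minimizer. Every minimizer $q^*$ of $(\ref{rdf})$ attains the infimum in $(\ref{dual})$, and if $R^c_{0,n}(D)>0$, then $s<0$ and $\ell(q^*)=D$.
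\item[2)] If $q^*$ attains the infimum in $(\ref{dual})$ and satisfies Assumption~\ref{stat}, then $q_i^*=t_i$ holds $P^*$-a.s.\ for $k\le i\le n$.
\item[3)] If moreover $k=0$, then for $\mu$-almost every $x^n$,
\begin{equation}\label{kernel}
q^*(dy^n;x^n)=\bigotimes_{i=0}^n\frac{e^{s\rho_i(x^i,y^i)}\,\nu_i^*(dy_i;y^{i-1})}{\int_{\cY_i}e^{s\rho_i(x^i,y^i)}\,\nu_i^*(dy_i;y^{i-1})},
\end{equation}
and
\begin{equation}\label{rate}
R^c_{0,n}(D)=sD-\sum_{i=0}^n\E^*\log Z_i(X^i,Y^{i-1}).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1) By (\ref{dual}), $R^c_{0,n}(D)$ is finite, so Theorem~\ref{exist} applies. For a minimizer of (\ref{rdf}),
\[
R^c_{0,n}(D)\le sD+L(q^*)=R^c_{0,n}(D)+s(D-\ell(q^*))\le R^c_{0,n}(D).
\]
Hence $q^*$ minimizes $L$ and $s(D-\ell(q^*))=0$. If $s=0$, then (\ref{dual}) gives $R^c_{0,n}(D)=\inf\MI=0$.

2) \emph{Step 1: replace the last factor.} Put
\[
J(q)=\sum_{i=0}^n\E_q\big[\KL(q_i\|\nu_i^*)-s\rho_i\big].
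\]
By (\ref{free}), $L\le J$, with equality at $q^*$. Let $\tilde q=(q_0^*,\ldots,q_{n-1}^*,t_n)$. The law of $(X^n,Y^{n-1})$ is the same under $\tilde q$ and $q^*$, so $J(q^*)$ and $J(\tilde q)$ differ only in their last terms. By (\ref{gibbs}), these are $\E^*[-\log Z_n+\KL(q_n^*\|t_n)]$ and $\E^*[-\log Z_n]$. Therefore
\[
L(q^*)=J(\tilde q)+\E^*\KL(q_n^*\|t_n)\ge L(q^*)+\E^*\KL(q_n^*\|t_n).
\]
Since $L(q^*)<\infty$, we get $q_n^*=t_n$, $P^*$-a.s.

\emph{Step 2: mix with the product law.} Let $\pi=\mu\times\nu^*$, which is causal. As $\MI(q^*)<\infty$, the law $P^*$ has a density $f$ with respect to $\pi$. For $0<\epsilon<1$, the law $P_\epsilon=(1-\epsilon)P^*+\epsilon\pi$ is causal and has the same marginals as $P^*$. The convex function $\varphi(u)=u\log u$ vanishes at $0$ and $1$, so
\[
\varphi\big((1-\epsilon)f+\epsilon\big)\le(1-\epsilon)\varphi(f)+1_{\{f=0\}}\,\epsilon\log\epsilon.
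\]
Integrating against $\pi$ and adding the distortion term gives
\[
L(q^*)\le L(P_\epsilon)\le(1-\epsilon)L(q^*)+\epsilon\big(\pi\{f=0\}\log\epsilon-s\ell(\pi)\big).
\]
Thus $\pi\{f=0\}\log\epsilon\ge s\ell(\pi)>-\infty$ for every $\epsilon$, and so $\pi\{f=0\}=0$. Hence $P^*$ and $\pi$ have the same null sets.

\emph{Step 3: shift.} Let $m(dy;a,b)$ be the measure $e^{-s\rho(a,b,y)}\kappa(dy;a,b)$ normalized to mass one. At $(A_i,B_i)$ the normalizing constant is a.s.\ finite, because $\rho_i\le M$; where it is infinite, put $m=\kappa$. For $i\ge k$, the claim $q_i^*=t_i$ is equivalent to
\begin{equation}\label{untilt}
m(\cdot\,;A_i,B_i)=\nu_i^*(\cdot\,;Y^{i-1}).
\end{equation}
By Steps 1 and 2, this holds $\pi$-a.s.\ for $i=n$. Under $\pi$, the variable $A_n$ is independent of $Y^{n-1}$. So Fubini's theorem gives a fixed value $a_0$ of $A_n$ for which it holds $\nu^*$-a.s. Consequently, $P^*$-a.s.,
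\[
m(\cdot\,;A_n,B_n)=m(\cdot\,;a_0,B_n)=\nu_n^*(\cdot\,;Y^{n-1}).
\]
Let $k\le i\le n$. By stationarity, the first equality holds with $i$ in place of $n$. The second shows that $m(\cdot\,;a_0,B_n)$ is the law of $Y_n$ given $Y^{n-1}$. It is then also the law of $Y_n$ given the block $(Y_{n-i},\ldots,Y_{n-1})$, since this block contains $B_n$. Shifting back by $n-i$ gives $m(\cdot\,;a_0,B_i)=\nu_i^*(\cdot\,;Y^{i-1})$. This proves (\ref{untilt}).

3) Changing factors on $P^*$-null sets does not change the joint law, so 2) gives (\ref{kernel}). For any minimizer of $L$, applying (\ref{gibbs}) to each term of $J(q^*)=L(q^*)$ gives
\begin{equation}\label{gap}
R^c_{0,n}(D)=sD-\sum_{i=0}^n\E^*\log Z_i+\sum_{i=0}^n\E^*\KL(q_i^*\|t_i).
\end{equation}
By 2), the last sum is zero.
\end{proof}

For two other notions of time invariance, which allow unlimited memory, Step 1 is the whole proof.

\begin{corollary}\label{other}
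Let $s$ be a multiplier for $D$, and let $q^*$ minimize $L$ with $L(q^*)<\infty$. Then $q_i^*=t_i$ a.s.\ for all $0\le i\le n$, and $(\ref{rate})$ holds, in each of the following cases.
\begin{enumerate}
\item[a)] For each $i\le n$, the kernel $(q_0^*,\ldots,q_i^*)$ minimizes $L$ for the horizon $i$, with the same $s$.
\item[b)] The histories $x^i,y^i$ are extended by an infinite past, the law of $(X^{-1},Y^{-1})$ is prescribed, and $\MI(q)$ is defined as $\sum_{i=0}^nI(X^i;Y_i\mid Y^{i-1})$. The $\rho_i$ are shifts of one function, and $(X_i,Y_i)_{i\le n}$ is stationary under $P^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a), apply Step 1 at each horizon. For b), the chain rule gives
\[
\E_q\KL(q_i\|\nu_i)=I(X^i;Y_i\mid Y^{i-1})+\E_q\KL(\nu_i^q\|\nu_i).
\]
So (\ref{free}) and Step 1 remain valid, and $q_n^*=t_n$. By stationarity, $q_i^*$ and $\nu_i^*$, and hence $t_i$, are a.s.\ the shifts of $q_n^*$, $\nu_n^*$ and $t_n$. In both cases (\ref{gap}) gives (\ref{rate}).
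\end{proof}

\subsection{The Role of the Stationarity Assumption}
The restriction $i\ge k$ in Theorem~\ref{main} cannot be removed, even for finite alphabets and a single-letter distortion.

\begin{example}\label{counter}\rm
Let $n=1$ and let all alphabets be $\{0,1\}^2$. For independent fair bits $\xi,\eta$, take
\[
X_0=(\xi,\eta),\qquad X_1=(\eta,\xi),\qquad
\rho\big((a,b),(u,v)\big)=2\cdot1_{\{a\ne u\}}+1_{\{b\ne v\}}.
\]
Let $D=6\delta$ with $0<\delta<1/2$. Write $Y_0=(U_0,V_0)$ and $Y_1=(V_1,U_1)$, and put $\alpha_j=P(U_j\ne\xi)$ and $\beta_j=P(V_j\ne\eta)$. The constraint is $2\alpha_0+\alpha_1+\beta_0+2\beta_1\le6\delta$. With $h_2$ the binary entropy, $H(\xi\mid Y^1)=H(\xi\oplus U_j\mid Y^1)\le h_2(\alpha_j)$, and similarly for $\eta$. By concavity,
\[
2\log2-\MI(q)=H(\xi,\eta\mid Y^1)
\le\frac{2h_2(\alpha_0)+h_2(\alpha_1)+h_2(\beta_0)+2h_2(\beta_1)}{3}\le2h_2(\delta).
\]
Equality holds if $Y_0$ is obtained by flipping the bits of $X_0$ independently with probability $\delta$, and $Y_1$ is $Y_0$ with its bits swapped. This causal kernel is therefore optimal. It satisfies Assumption~\ref{stat} with $k=1$, and repeated swapping extends it to a stationary process $(X_i,Y_i)_{i\ge0}$. Also $R^c_{0,1}(D)=2\log2-2h_2(D/6)$ is strictly convex on $(0,3)$, so (\ref{rdf}) and (\ref{dual}) have the same minimizers.

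For any minimizer, strict concavity forces $\alpha_0=\beta_0=\delta$, and $H(X_0\oplus Y_0\mid Y^1)=2h_2(\delta)$. So the bits of $X_0\oplus Y_0$ are independent Bernoulli$(\delta)$ variables, jointly independent of $Y_0$. Since $X_0$ is uniform and $\delta\ne1/2$, $Y_0$ is uniform, and $q_0^*$ is the bit-flipping kernel above. If $x,x'$ differ in exactly one bit, then
\[
\frac{q_0^*(x';x)\,q_0^*(x;x')}{q_0^*(x;x)\,q_0^*(x';x')}=\Big(\frac{\delta}{1-\delta}\Big)^2<1.
\]
For a tilt of any measure by $e^{s\rho}$, this ratio would be $e^{4s}$ for the first bit and $e^{2s}$ for the second. These are equal only when both are $1$. Hence no minimizer has the form (\ref{kernel}), for any $s$. By (\ref{gap}), formula (\ref{rate}) fails as well.
\end{example}

Without stationarity, the correct statement is the recursion of \cite{sck,sccl}. It follows by carrying out Step 1 at all times at once, which is the approach of \cite{ssm,tss} transferred to Polish alphabets. Given a minimizer $q^*$ of $L$, set $g_n=0$ and, for $i=n,\ldots,0$,
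\[
W_i(x^i,y^{i-1})=\int e^{s\rho_i-g_i}\,d\nu_i^*,\qquad
g_{i-1}(x^{i-1},y^{i-1})=-\int\log W_i\;p_i(dx_i;x^{i-1}).
\]

\begin{theorem}\label{general}
Let $s$ be a multiplier for $D$. Every minimizer $q^*$ of $L$ satisfies $q_i^*=e^{s\rho_i-g_i}\nu_i^*/W_i$, $P^*$-a.s., for $0\le i\le n$. Moreover, $R^c_{0,n}(D)=sD+g_{-1}$.
\end{theorem}

\begin{proof}
Backward induction gives $0\le g_i\le|s|(n-i)\E_\mu[M\mid x^i]$ for almost every $x^i$ and all $y^i$. So $g_i$ is integrable under every causal law, and $r_i=e^{s\rho_i-g_i}\nu_i^*/W_i$ defines a causal kernel $r$ (put $r_i=\nu_i^*$ on the exceptional null set). For causal $q$ we have $-\E_q\log W_i=\E_q\,g_{i-1}$. Hence (\ref{gibbs}) with $c=g_i-s\rho_i$ gives
\[
\E_q\big[\KL(q_i\|\nu_i^*)-s\rho_i\big]=\E_q\,g_{i-1}-\E_q\,g_i+\E_q\KL(q_i\|r_i).
\]
Summing, $J(q)=g_{-1}+\sum_i\E_q\KL(q_i\|r_i)$. Since $J(q^*)=L(q^*)\le L(r)\le J(r)=g_{-1}$, all these divergences vanish at $q^*$, and $L(q^*)=g_{-1}$.
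\end{proof}

\section{Realization of the Optimal Kernel}\label{realization}
A kernel of the form (\ref{kernel}) can be implemented without delay by rejection sampling with shared randomness, a standard tool in channel simulation \cite{hjmr}. At time $i$, the encoder and the decoder both know $Y^{i-1}$, and they generate the same independent samples from $\nu_i^*(\cdot\,;Y^{i-1})$. The encoder accepts each sample with probability $e^{s\rho_i}\le1$, and sends the index of the first accepted one over a noiseless channel. The decoder outputs that sample, whose conditional law is
\[
\sum_{j\ge0}(1-Z_i)^j\,e^{s\rho_i}\,\nu_i^*=t_i.
\]
The acceptance probability $e^{s\rho_i-g_i}$ realizes the kernel of Theorem~\ref{general} in the same way. No claim is made about the number of bits needed to send the index.

\begin{thebibliography}{99}

\bibitem{bblz} {\sc J. Backhoff, M. Beiglb\"ock, Y. Lin, and A. Zalashko}, {\em Causal transport in discrete time and applications}, SIAM J. Optim., 27 (2017), pp.~2528--2562.

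\bibitem{bl} {\sc M. Beiglb\"ock and D. Lacker}, {\em Denseness of adapted processes among causal couplings}, arXiv:1805.03185.

\bibitem{blahut} {\sc R. E. Blahut}, {\em Computation of channel capacity and rate-distortion functions}, IEEE Trans. Inform. Theory, 18 (1972), pp.~460--473.

\bibitem{csa} {\sc C. D. Charalambous, P. A. Stavrou, and N. U. Ahmed}, {\em Nonanticipative rate distortion function and relations to filtering theory}, IEEE Trans. Automat. Control, 59 (2014); arXiv:1210.1266.

\bibitem{csiszar74} {\sc I. Csisz\'ar}, {\em On an extremum problem of information theory}, Studia Sci. Math. Hungar., 9 (1974), pp.~57--71.

\bibitem{csiszar75} {\sc I. Csisz\'ar}, {\em $I$-divergence geometry of probability distributions and minimization problems}, Ann. Probab., 3 (1975), pp.~146--158.

\bibitem{dubins} {\sc L. E. Dubins}, {\em Finitely additive conditional probabilities, conglomerability and disintegrations}, Ann. Probab., 3 (1975), pp.~89--99.

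\bibitem{ds} {\sc N. Dunford and J. T. Schwartz}, {\em Linear Operators, Part I}, Interscience, New York, 1958.

\bibitem{de} {\sc P. Dupuis and R. S. Ellis}, {\em A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, New York, 1997.

\bibitem{gp} {\sc A. K. Gorbunov and M. S. Pinsker}, {\em Nonanticipatory and prognostic epsilon entropies and message generation rates}, Problems Inform. Transmission, 9 (1973), pp.~184--191.

\bibitem{hjmr} {\sc P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan}, {\em The communication complexity of correlation}, IEEE Trans. Inform. Theory, 56 (2010), pp.~438--449.

\bibitem{sc} {\sc P. A. Stavrou and C. D. Charalambous}, {\em Causal rate distortion function and relations to filtering theory}, arXiv:1104.0862.

\bibitem{sck} {\sc P. A. Stavrou, C. D. Charalambous, and C. K. Kourtellaris}, {\em Optimal nonstationary reproduction distribution for nonanticipative RDF on abstract alphabets}, arXiv:1301.6522.

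\bibitem{sccl} {\sc P. A. Stavrou, T. Charalambous, C. D. Charalambous, and S. Loyka}, {\em Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss--Markov processes}, arXiv:1603.04172.

\bibitem{ssm} {\sc J. Steiner, C. Stewart, and F. Mat\v{e}jka}, {\em Rational inattention dynamics: Inertia and delay in decision-making}, Econometrica, 85 (2017), pp.~521--553.

\bibitem{tss} {\sc T. Tanaka, H. Sandberg, and M. Skoglund}, {\em Transfer-entropy-regularized Markov decision processes}, arXiv:1708.09096.

\end{thebibliography}

\end{document}
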